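# A First-Order Proof that Regularized Wide Neural Networks Follow Their Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvo-Ordoñez et al. (2025) study networks of width $n$ trained on the squared loss with a penalty $\frac\beta2\|\theta-\theta_0\|^2$, where $\beta\ge0$. Their main theorem says that such a network stays within $O((\log n)^c/\sqrt n)$ of its trained linearization for all time. Its proof has two costly parts: (i) an imported bound on the Hessian of a deep network, and (ii) a preliminary convergence theorem, argued differently for $\beta>0$ and $\beta=0$. We give a proof that needs neither. In place of (i), we control the Jacobian directly from the backpropagation equations. In place of (ii), we use one identity for the residual that holds for all $\beta\ge0$. The proof uses only first derivatives and covers both gradient flow and gradient descent. It gives $c=1/2$ at every depth, with constants independent of $\beta$ when the limiting kernel matrix is positive definite.

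## 1 Introduction

A network that is linearized in its parameters, and trained with a penalty on the distance to initialization, performs ridge regression with the Neural Tangent Kernel (NTK) (Jacot et al., 2018; Hu et al., 2020). Its prediction is therefore a Gaussian process posterior mean, and the penalty strength $\beta$ is the noise variance. To carry this interpretation over to the network itself, one must show that the two models remain close throughout training. That is the main theorem of Calvo-Ordoñez et al. (2025): Theorem 4.3 for gradient flow and Theorem G.2 for gradient descent.

Their proof has three stages. They quote a bound on the Hessian of the network from Lee et al. (2019) and Liu et al. (2020). They then analyze the Hessian of the loss to show that its gradient decays exponentially, using local strong convexity for $\beta>0$ and a row-space argument for $\beta=0$. Finally, they compare the two trajectories. The later treatment of general losses by Plenk et al. (2026) also quotes the Hessian bound and separates the two cases.

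We compare the trajectories directly. For $\beta>0$, such a comparison appears in Zhou et al. (2020), but its bounds diverge as $\beta\to0$. The missing observation is that the residual is bounded by an integrable function of time plus a term of order $\beta$. This factor of $\beta$ cancels the divergence, so one argument handles every $\beta\ge0$.

The contributions of this paper are:

- We prove a deterministic comparison lemma for all $\beta\ge0$ by two applications of variation of constants. It uses no Hessian, no convexity and no prior convergence result.
- We prove the required Jacobian estimate from scratch, uniformly over inputs, with one perturbation inequality and one Gaussian union bound.
- We deduce the full theorem, with rate $\sqrt{\log n/n}$. Exponential decay of the gradient and the result on arbitrary prior means follow as short corollaries.

## 2 Preliminaries

**Network.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The activation $\phi$ and its derivative $\phi'$ are Lipschitz. The network has $L$ hidden layers of width $n$ and a scalar output. In NTK parametrization, for $x\in\mathbb R^d$,

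$$
a^0=\frac{x}{\sqrt d},\qquad h^l=W^la^{l-1}+b^l\quad(1\le l\le L+1),\qquad a^l=\frac{\phi(h^l)}{\sqrt n}\quad(1\le l\le L),
\tag{1}
$$

and $f(x,\theta)=h^{L+1}$. The vector $\theta\in\mathbb R^p$ collects all weights and biases. At the initialization $\theta_0$ these are independent centered Gaussians, with variances $\sigma_{w,l}^2$ and $\sigma_{b,l}^2$ that do not depend on $n$.

Fix training inputs $\mathbf x=(x_1,\dots,x_N)$ and labels $\mathbf y\in\mathbb R^N$. Let $\mathcal X\subset\mathbb R^d$ be any closed ball containing the unit ball and the training inputs. Constants may depend on the data, $\mathcal X$, $L$, $\phi$ and the variances, but never on $n$. We set

$$\varepsilon_n:=\sqrt{\frac{\log n}{n}}.$$

**Tangent kernel.** Let $J(x,\theta)=\partial f(x,\theta)/\partial\theta\in\mathbb R^{1\times p}$. The residual is $g(\theta)=f(\mathbf x,\theta)-\mathbf y$, and its Jacobian is $J(\theta)\in\mathbb R^{N\times p}$. Write $g_0=g(\theta_0)$ and $J_0=J(\theta_0)$. The empirical NTK is $\hat\Theta_{x',x}=J(x',\theta_0)J(x,\theta_0)^\top$, and on the training set it is $\hat\Theta=J_0J_0^\top$.

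**Cited facts.** We use two standard results, both about initialization only.

- **(F1)** If $G$ is a $k\times k'$ matrix of independent standard Gaussians, then $\mathbb P(\|G\|>\sqrt k+\sqrt{k'}+s)\le e^{-s^2/2}$ for all $s\ge0$ (Davidson and Szarek, 2001, Theorem II.13).
- **(F2)** For fixed $x,x'$, the kernel $\hat\Theta_{x',x}$ converges in probability as $n\to\infty$ to a deterministic limit $\Theta_{x',x}$ (Jacot et al., 2018; Yang, 2020).

Write $\Theta=\Theta_{\mathbf x,\mathbf x}$. As in the original theorem, we assume $\lambda_{\min}(\Theta)>0$ when $\beta=0$. Fact (F2) serves only to pass positive definiteness from $\Theta$ to $\hat\Theta$, and to identify the limit in Section 5.

## 3 Motivation

The training loss is

$$
\mathcal L^\beta(\theta)=\tfrac12\|g(\theta)\|^2+\tfrac\beta2\|\theta-\theta_0\|^2 .
$$

Starting from $\theta_0$, we run gradient flow $\dot\theta_t=-\eta\nabla\mathcal L^\beta(\theta_t)$ or gradient descent $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L^\beta(\theta_t)$. For the flow, $\eta>0$ is arbitrary. For descent we always assume

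$$
0<\eta\le\frac1{\|\hat\Theta\|+\beta}.
\tag{2}
$$

Let $\theta_t^{\rm lin}$ be the trajectory of the same algorithm for the model

$$f^{\rm lin}(x,\theta)=f(x,\theta_0)+J(x,\theta_0)(\theta-\theta_0).$$

To compare the two trajectories, put

$$
u=\theta-\theta_0,\qquad A=J_0^\top J_0+\beta I,\qquad \rho(\theta)=g(\theta)-g_0-J_0u .
$$

The gradient $J(\theta)^\top g(\theta)+\beta u$ can then be written as

$$
\nabla\mathcal L^\beta(\theta)=Au+J_0^\top g_0+\xi(\theta),\qquad
\xi(\theta):=J_0^\top\rho(\theta)+(J(\theta)-J_0)^\top g(\theta).
\tag{3}
$$

The linearized model has the same gradient with $\xi=0$. So $\theta_t-\theta_t^{\rm lin}$ solves a linear equation with damping $A$ and forcing $-\xi$. If $J$ moves by at most $\varepsilon$ on a bounded region, the forcing there is $O(\varepsilon)$. On $\ker J_0$, however, the damping is only $\beta$. The resulting bound $O(\varepsilon/\beta)$ says nothing at $\beta=0$.

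> **Question.** Can (3) give an $O(\varepsilon)$ bound for all time and all $\beta\ge0$ by a single argument, without first proving that training converges?

It can, if the two terms of $\xi$ are kept apart. The first lies in the range of $J_0^\top$, where the kernel supplies damping. The second is proportional to the residual, which falls to size $O(\beta)$. Section 4 makes this precise, and Section 5 applies the result to prior means.

## 4 Linearization under Regularized Training

We first recall the limit of the linearized dynamics (Hu et al., 2020; Calvo-Ordoñez et al., 2025, Theorem 4.1). The computation is in Appendix B.

**Proposition 4.1.** *If $\hat\Theta+\beta I$ is positive definite, then $\theta_t^{\rm lin}$ converges, and for every $x$,*

$$
f^{\rm lin}(x,\theta_\infty^{\rm lin})=f(x,\theta_0)+\hat\Theta_{x,\mathbf x}(\hat\Theta+\beta I)^{-1}\big(\mathbf y-f(\mathbf x,\theta_0)\big).
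$$

### 4.1 A Deterministic Comparison of the Two Trajectories

In the next lemma, $g:\mathbb R^p\to\mathbb R^N$ may be any map with a locally Lipschitz Jacobian $J$.

**Lemma 4.2.** *Let $\beta\ge0$ and $K,R,\mu>0$. Put $r=2KR/\mu$ and $C_*=(Kr+6R)/\mu$, and let $B$ be the closed ball of radius $r$ around $\theta_0$. Suppose that*

$$
\|g_0\|\le R,\qquad J_0J_0^\top+\beta I\succeq\mu I,\qquad
\|J(\theta)\|\le K\ \text{ and }\ \|J(\theta)-J_0\|\le\varepsilon\ \text{ on }B,
\tag{4}
$$

*where $4K\varepsilon\le\mu$ and $C_*\varepsilon<r/2$. Then, under gradient flow or gradient descent, $\theta_t$ exists and lies in $B$ for all $t\ge0$, and*

$$\sup_{t\ge0}\|\theta_t-\theta_t^{\rm lin}\|\le C_*\varepsilon .$$

The proof is in Appendix C. Its key step is to add and subtract $\beta g$ in the equation $\dot g=-J(J^\top g+\beta u)$, written here for $\eta=1$:

$$
\dot g=-(JJ^\top+\beta I)\,g+\beta\,(g-Ju).
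\tag{5}
$$

The matrix in (5) is positive definite, whether the positivity comes from the kernel or from the penalty. The vector $g-Ju$ is nearly constant, since it equals $g_0$ for a linear model. Hence $\|g_t\|=O(e^{-\mu t/2}+\beta)$. The integral of this bound against $e^{-\beta(t-s)}$ is bounded uniformly in $t$ and $\beta$, which is what (3) requires.

### 4.2 Closeness to the Linearized Network and Convergence

Appendix A shows that a wide network satisfies the Jacobian conditions in (4) with $\varepsilon=O(\varepsilon_n)$. This gives the main theorem.

**Theorem 4.3.** *Let $\beta\ge0$ with $\lambda_{\min}(\Theta)+\beta>0$, and let $\delta_0>0$. There are constants $C_1,C_2,K$ such that, for all sufficiently large $n$, the following holds with probability at least $1-\delta_0$. Under gradient flow with any learning rate, and under gradient descent with any learning rate satisfying (2),*

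$$
\sup_{t\ge0}\|\theta_t-\theta_t^{\rm lin}\|\le C_1\sqrt{\frac{\log n}{n}},
$$

$$
\sup_{t\ge0}\ \sup_{x\in\mathcal X}\big|f(x,\theta_t)-f^{\rm lin}(x,\theta_t^{\rm lin})\big|\le C_2\sqrt{\frac{\log n}{n}} .
$$

*On this event, (2) holds for every $0<\eta\le1/(K^2+\beta)$. If $\lambda_{\min}(\Theta)>0$, then the constants, the required width and the event can all be chosen independently of $\beta$.*

This contains Theorems 4.3 and G.2 of Calvo-Ordoñez et al. (2025), with $c=1/2$. We do not use their convergence results (Theorems 4.2 and G.1), but we can recover them afterwards.

**Corollary 4.4.** *Fix $\beta$ as in Theorem 4.3. There are $R,\Lambda,c_\beta>0$ such that, for sufficiently large $n$ and on the same event, gradient flow satisfies*

$$
\|\nabla\mathcal L^\beta(\theta_t)\|\le KR\,e^{-\eta c_\beta t},\qquad
\|\theta_t-\theta_0\|\le\frac{KR}{c_\beta}\big(1-e^{-\eta c_\beta t}\big),
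$$

$$
\sup_{x\in\mathcal X}\|J(x,\theta_t)-J(x,\theta_0)\|\le\Lambda\frac{KR}{c_\beta}\,\varepsilon_n .
$$

*The same holds for gradient descent, with $(1-\eta c_\beta)^t$ in place of $e^{-\eta c_\beta t}$. In both cases $\theta_t$ converges to a limit $\theta_\infty$.*

Both statements are proved in Appendix D.

## 5 Posterior Means for an Arbitrary Prior Mean

Given any function $m$, Calvo-Ordoñez et al. (2025) train the shifted network

$$\tilde f(x,\theta)=f(x,\theta)-f(x,\theta_0)+m(x).$$

Our argument depends only on the Jacobian and on the size of the initial residual, so it also applies to $\tilde f$. This gives their Theorem 5.1 together with a finite-width error bound.

**Corollary 5.1.** *Let $\beta$ and $\delta_0$ be as in Theorem 4.3, and train $\tilde f$ in place of $f$. There is $C$ such that, for sufficiently large $n$, with probability at least $1-\delta_0$, the limit $\theta_\infty$ exists and*

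$$
\sup_{x\in\mathcal X}\Big|\tilde f(x,\theta_\infty)-m(x)-\hat\Theta_{x,\mathbf x}(\hat\Theta+\beta I)^{-1}\big(\mathbf y-m(\mathbf x)\big)\Big|\le C\varepsilon_n .
$$

*Consequently, for each $x$, the prediction $\tilde f(x,\theta_\infty)$ converges in probability to*

$$m(x)+\Theta_{x,\mathbf x}(\Theta+\beta I)^{-1}\big(\mathbf y-m(\mathbf x)\big).$$

This limit is the posterior mean of the Gaussian process with prior mean $m$, kernel $\Theta$ and noise variance $\beta$. The proof is in Appendix E.

## 6 Related Work

**Linearization without a penalty.** For $\beta=0$, comparisons that are uniform in time were given by Lee et al. (2019), Chizat et al. (2019, Theorem 2.4) and Bartlett et al. (2021, Section 5.1). They combine exponential decay of the residual with an argument that the parameters never leave a ball. We use the same exit-time device, and at $\beta=0$ identity (5) reduces to their residual equation.

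**Linearization with a penalty.** Hu et al. (2020) identify the ridge limit, assuming the linear regime. Lee et al. (2020) prove a related equivalence between regularized training and NTK ridge regression. The closest precedent for our comparison is Zhou et al. (2020, Lemma B.2). For ReLU networks with a positive penalty, they subtract the linearized iteration and keep the iterates in a ball by induction, using the contraction supplied by the penalty. Our decomposition (3) follows this idea. We add identity (5) and the use of two separate damping rates, which remove the need for $\beta>0$. Plenk et al. (2026) cover general losses, which we do not.

The two rates also repair a step in Calvo-Ordoñez et al. (2025, Appendix F.2). There, $J_0^\top J_0$ is replaced by $J_0J_0^\top$ in the equation for $\theta_t-\theta_t^{\rm lin}$, which overstates the damping on $\ker J_0$. For $\beta>0$ this affects only a constant. For $\beta=0$ a further estimate is needed, and (10) below supplies it.

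**Regularity of the Jacobian.** The principle that the sup norm of the backpropagated vectors controls the nonlinearity of a network is due to Liu et al. (2020). They implement it through a bound on the Hessian in terms of norms of third-order tensors. Appendix A applies their principle to first differences. Its tools are familiar: layerwise perturbation bounds (Lee et al., 2019; Liu et al., 2020), independence of the Gaussian output layer (Allen-Zhu et al., 2019), and a net over the inputs (for example, Frei et al., 2019). The proof is short because one inequality extends the bound from the net to all inputs, extends it from $\theta_0$ to a ball, and yields the Lipschitz constant.

## 7 Conclusion and Future Work

The linearization theorem for regularized wide networks follows from a first-order estimate on the Jacobian and two linear equations, one for the residual and one for the difference of the trajectories. Convergence of training is a consequence of this comparison. Identity (5) is specific to the squared loss. It would be useful to find an analogue that unifies the regularized and unregularized cases for the losses of Plenk et al. (2026).

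## Appendix A. The Jacobian near Initialization

**Lemma A.1.** *For every $\delta>0$ there are $K',R>0$ such that, for sufficiently large $n$, the following holds with probability at least $1-\delta$. First, $\|g_0\|\le R$. Second, for every $r\le\sqrt n$, every $x\in\mathcal X$, and all $\theta,\tilde\theta$ within distance $r$ of $\theta_0$,*

$$
\|J(x,\theta)\|\le K',\qquad
\|J(x,\theta)-J(x,\tilde\theta)\|\le K'(1+r)\,\varepsilon_n\|\theta-\tilde\theta\| .
$$

*Proof.* The symbol $\lesssim$ hides constants independent of $n$, $r$ and the points considered. Take $n\ge\max(d,3)$. The backpropagation equations are

$$
v^{L+1}=1,\qquad q^l=n^{-1/2}(W^{l+1})^\top v^{l+1},\qquad v^l=\phi'(h^l)\odot q^l\qquad(1\le l\le L),
$$

where $\odot$ is the entrywise product. The blocks of $J(x,\theta)$ are $\nabla_{W^l}f=v^l(a^{l-1})^\top$ and $\nabla_{b^l}f=v^l$.

**First step: sizes.** Let $\sigma$ be the largest standard deviation at initialization. By (F1), with probability at least $1-2(L+1)e^{-n/2}$,

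$$
\|W_0^l\|\le3\sigma\sqrt n,\qquad\|b_0^l\|\le3\sigma\sqrt n\qquad(1\le l\le L+1).
\tag{6}
$$

Assume (6) in this step and the next. Since $r\le\sqrt n$, we have $\|W^l\|,\|b^l\|\lesssim\sqrt n$ throughout the ball. Because $\phi$ is Lipschitz,

$$\|a^l\|\lesssim1+\|a^{l-1}\|,\qquad \|v^l\|\lesssim\|q^l\|\lesssim\|v^{l+1}\|.$$

All these norms are therefore $\lesssim1$, and so is $\|J(x,\theta)\|$.

**Second step: differences.** Take $z=(x,\theta)$ and $\tilde z=(\tilde x,\tilde\theta)$, with inputs in $\mathcal X$ and parameters in the ball. Write $\Delta$ for the change of a quantity between $z$ and $\tilde z$, and put

$$
D=\|\theta-\tilde\theta\|+\sqrt n\,\|x-\tilde x\|,\qquad
Q(z)=n^{-1/2}+\max_{l\le L}\|q^l(z)\|_\infty .
$$

The forward equations (1) give

$$
\|\Delta a^0\|\le\frac D{\sqrt n},\qquad
\|\Delta h^l\|\lesssim D+\sqrt n\,\|\Delta a^{l-1}\|,\qquad
\|\Delta a^l\|\lesssim\frac{\|\Delta h^l\|}{\sqrt n}.
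$$

By induction, $\|\Delta h^l\|\lesssim D$ and $\|\Delta a^l\|\lesssim D/\sqrt n$. Since $\phi'$ is bounded and Lipschitz, the backward equations give

$$
\|\Delta q^l\|\lesssim\frac D{\sqrt n}+\|\Delta v^{l+1}\|,\qquad
\|\Delta v^l\|\lesssim\|q^l(z)\|_\infty\|\Delta h^l\|+\|\Delta q^l\| .
$$

Starting from $\Delta v^{L+1}=0$, induction shows that $\|\Delta q^l\|,\|\Delta v^l\|\lesssim Q(z)D$. The formulas for the blocks of $J$, and the inequality $\|\Delta q^l\|_\infty\le\|\Delta q^l\|$, now yield

$$
\|J(z)-J(\tilde z)\|\lesssim Q(z)\,D,\qquad Q(\tilde z)\lesssim(1+D)\,Q(z).
\tag{7}
$$

**Third step: the output layer.** Condition on the initial hidden layers, and suppose only that they satisfy (6) for $l\le L$. The vector $w=(W_0^{L+1})^\top$ is independent of them. At $\theta_0$ we have $q^l=n^{-1/2}M^lw$, where

$$
M^L=I,\qquad M^l=n^{-1/2}(W_0^{l+1})^\top\operatorname{diag}\big(\phi'(h^{l+1})\big)M^{l+1}\quad(l<L).
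$$

The matrix $M^l$ depends only on $x$ and the hidden layers, and $\|M^l\|\lesssim1$. So each coordinate of $q^l(x,\theta_0)$ is conditionally a centered Gaussian of variance at most $C_0/n$, for a constant $C_0$. Its absolute value exceeds $\sqrt{C_0(d+4)}\,\varepsilon_n$ with probability at most $2n^{-d/2-2}$.

Fix an $n^{-1/2}$-net of $\mathcal X$ with $\lesssim n^{d/2}$ points. Take a union bound over the net and the $Ln$ coordinates. With conditional probability $1-O(1/n)$, we obtain $Q(x,\theta_0)\lesssim\varepsilon_n$ at every net point $x$.

Under the same conditioning, $f(x_i,\theta_0)=w^\top a^L+b_0^{L+1}$ has second moment $\lesssim1$. By Markov's inequality, there is a constant $R$ such that $\|g_0\|\le R$ with conditional probability at least $1-\delta/2$.

For large $n$, these two events and (6) hold together with probability at least $1-\delta$. Every point $z$ as in the second step is at distance $D\le1+r$ from some $(x,\theta_0)$ with $x$ in the net. The second inequality in (7) therefore gives $Q(z)\lesssim(1+r)\varepsilon_n$ for all such $z$. The first inequality, with $\tilde x=x$, is then the claimed Lipschitz bound. ∎

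## Appendix B. Dynamics of the Linearized Network

Assume $\|J_0\|\le K$, $\|g_0\|\le R$ and $\hat\Theta+\beta I\succeq\mu I$ with $\mu>0$. We have $A\succeq\beta I$ and $AJ_0^\top=J_0^\top(\hat\Theta+\beta I)$. This gives the two damping rates:

$$
\|e^{-tA}\|\le e^{-\beta t},\qquad
\|e^{-tA}J_0^\top\|=\|J_0^\top e^{-t(\hat\Theta+\beta I)}\|\le Ke^{-\mu t}.
\tag{8}
$$

Under (2), the matrices $S=I-\eta A$ and $I-\eta(\hat\Theta+\beta I)$ are positive semidefinite. In the same way,

$$
\|S^t\|\le(1-\eta\beta)^t,\qquad\|S^tJ_0^\top\|\le K(1-\eta\mu)^t .
\tag{9}
$$

By (3) with $\xi=0$, the displacement $\theta_t^{\rm lin}-\theta_0$ equals

$$
-\int_0^{\eta t}e^{-sA}J_0^\top g_0\,ds\quad\text{(flow)},\qquad
-\eta\sum_{s=0}^{t-1}S^sJ_0^\top g_0\quad\text{(descent)}.
$$

In both cases $\|\theta_t^{\rm lin}-\theta_0\|\le KR/\mu$. Moving $J_0^\top$ to the left shows that the displacement tends to $-J_0^\top(\hat\Theta+\beta I)^{-1}g_0$. Substituting this limit into $f^{\rm lin}$ proves Proposition 4.1. ∎

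## Appendix C. Proof of the Comparison Lemma

We prove Lemma 4.2. A subscript $t$ denotes evaluation at $\theta_t$. By Appendix B, $\|\theta_t^{\rm lin}-\theta_0\|\le r/2$.

We record three consequences of (4). Let $\theta\in B$, and let $\bar J$ be any value of $J$ on $B$, or any average of such values.

- **(a)** $\|\rho(\theta)\|\le\varepsilon r$, because $\rho(\theta_0)=0$ and $\rho$ has Jacobian $J-J_0$.
- **(b)** $\|\bar JJ(\theta)^\top-J_0J_0^\top\|\le2K\varepsilon\le\mu/2$.
- **(c)** $\|g(\theta)-\bar Ju\|=\|g_0+\rho(\theta)-(\bar J-J_0)u\|\le R+2\varepsilon r\le2R$, because $2\varepsilon r=4K\varepsilon R/\mu$.

### C.1 Gradient Flow

Rescale time so that $\eta=1$. The vector field is locally Lipschitz, so the flow has a unique maximal solution. Consider any $t$ such that the solution lies in $B$ on $[0,t]$.

**First step: the residual.** By (b), the symmetric matrix $JJ^\top+\beta I$ in (5) is at least $\frac\mu2I$. The homogeneous part of (5) therefore contracts at rate $\mu/2$. By (c), the forcing has norm at most $2\beta R$. Variation of constants gives, for $s\le t$,

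$$
\|g_s\|\le Re^{-\mu s/2}+\frac{4\beta R}\mu,
\qquad\text{and hence}\qquad
\int_0^te^{-\beta(t-s)}\|g_s\|\,ds\le\frac{2R}\mu+\frac{4R}\mu .
\tag{10}
$$

Here we used $e^{-\beta(t-s)}\le1$ for the first term and $\beta\int_0^te^{-\beta(t-s)}ds\le1$ for the second. Both hold for every $\beta\ge0$.

**Second step: the parameters.** By (3) and variation of constants,

$$
\theta_t-\theta_t^{\rm lin}=-\int_0^te^{-(t-s)A}\Big(J_0^\top\rho_s+(J_s-J_0)^\top g_s\Big)\,ds .
$$

Applying (8), (a) and (10),

$$
\|\theta_t-\theta_t^{\rm lin}\|
\le K\varepsilon r\int_0^te^{-\mu(t-s)}ds+\varepsilon\int_0^te^{-\beta(t-s)}\|g_s\|\,ds
\le\frac{Kr+6R}\mu\,\varepsilon=C_*\varepsilon .
$$

Thus, as long as the solution has stayed in $B$, it lies in the strictly smaller ball of radius $r/2+C_*\varepsilon<r$. By continuity it never reaches the boundary of $B$. It therefore exists for all time, and the bound holds for all $t$. ∎

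### C.2 Gradient Descent

We repeat the two steps with sums. Suppose inductively that $\theta_0,\dots,\theta_t\in B$.

**First step: the residual.** For $s<t$, let $\bar J_s$ be the average of $J$ over the segment $[\theta_s,\theta_{s+1}]\subset B$. Then $g_{s+1}-g_s=\bar J_s(\theta_{s+1}-\theta_s)$, which gives the discrete form of (5):

$$
g_{s+1}=\big(I-\eta(\bar J_sJ_s^\top+\beta I)\big)g_s+\eta\beta\,(g_s-\bar J_su_s).
$$

By (2) and (b), the matrix has norm at most $(1-\eta\mu)+\eta\mu/2$. By (c), the last term has norm at most $2\eta\beta R$. Summing geometric series gives, for $s\le t$,

$$
\|g_s\|\le R\Big(1-\frac{\eta\mu}2\Big)^s+\frac{4\beta R}\mu,
\qquad\text{and hence}\qquad
\eta\sum_{s=0}^t(1-\eta\beta)^{t-s}\|g_s\|\le\frac{6R}\mu .
\tag{11}
$$

**Second step: the parameters.** By (3), (9), (a) and (11),

$$
\|\theta_{t+1}-\theta_{t+1}^{\rm lin}\|
=\Big\|\eta\sum_{s=0}^tS^{t-s}\Big(J_0^\top\rho_s+(J_s-J_0)^\top g_s\Big)\Big\|
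\le\frac{K\varepsilon r}\mu+\frac{6R\varepsilon}\mu=C_*\varepsilon .
$$

Therefore $\|\theta_{t+1}-\theta_0\|\le r/2+C_*\varepsilon<r$, which completes the induction. ∎

## Appendix D. Proofs for Wide Networks

### D.1 Closeness to the Linearized Network

*Proof of Theorem 4.3.* Take $K'$ and $R$ from Lemma A.1 with $\delta=\delta_0/2$. Set $\mu=\lambda_{\min}(\Theta)/2$ if this is positive, and $\mu=\beta$ otherwise. For large $n$, we have $\hat\Theta+\beta I\succeq\mu I$ with probability at least $1-\delta_0/2$. This follows from (F2) for the first choice of $\mu$, and it is automatic for the second.

Work on the intersection of these two events, and put

$$
K=\sqrt NK',\qquad r=\frac{2KR}\mu,\qquad\Lambda=K'(1+r),\qquad\varepsilon=\sqrt N\Lambda r\,\varepsilon_n .
$$

For $n\ge r^2$, Lemma A.1 gives the remaining conditions in (4). Since $\varepsilon\to0$, the two smallness conditions of Lemma 4.2 hold for large $n$. That lemma gives $\theta_t\in B$ and the first bound, with $C_1=C_*\sqrt N\Lambda r$.

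For $x\in\mathcal X$, the mean value inequality on $B$ and Lemma A.1 then give

$$
\begin{aligned}
|f(x,\theta_t)-f^{\rm lin}(x,\theta_t^{\rm lin})|
&\le|f(x,\theta_t)-f^{\rm lin}(x,\theta_t)|+|J(x,\theta_0)(\theta_t-\theta_t^{\rm lin})|\\
&\le(\Lambda r^2+K'C_1)\,\varepsilon_n .
\end{aligned}
$$

This is the second bound. Since $\|\hat\Theta\|\le K^2$, every $0<\eta\le1/(K^2+\beta)$ satisfies (2). Finally, if $\lambda_{\min}(\Theta)>0$, none of the constants, events or width requirements above involves $\beta$. ∎

### D.2 Exponential Decay of the Gradient

*Proof of Corollary 4.4.* If $\beta=0$, then $\|\nabla\mathcal L^0(\theta_t)\|\le K\|g_t\|$. The gradient bound follows from (10) or (11), with $c_0=\mu/2$.

If $\beta>0$, take $c_\beta=\beta/2$. On $B$ we have $\|g\|\le R+Kr$, so the map $\xi$ in (3) has Lipschitz constant at most

$$2K\varepsilon+\sqrt N\Lambda(R+Kr)\,\varepsilon_n .$$

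For large $n$ this is at most $\beta/2$. Since $A\succeq\beta I$, the distance between two flow trajectories in $B$ decays at rate at least $\eta\beta/2$. In particular,

$$\|\theta_{t+h}-\theta_t\|\le e^{-\eta\beta t/2}\|\theta_h-\theta_0\|.$$

Divide by $\eta h$, let $h\downarrow0$, and use $\|\nabla\mathcal L^\beta(\theta_0)\|\le KR$ to obtain the gradient bound. For descent, (9) shows that the update map is $(1-\eta\beta/2)$-Lipschitz on $B$. Applying it to consecutive iterates gives the corresponding bound.

Integrating or summing the gradient bound proves the bound on $\|\theta_t-\theta_0\|$ and the existence of $\theta_\infty$. The Jacobian bound then follows from Lemma A.1. ∎

## Appendix E. Proof for the Shifted Network

*Proof of Corollary 5.1.* The shifted network has the same parameter Jacobian as $f$. Its initial residual is the deterministic vector $m(\mathbf x)-\mathbf y$. Appendices B–D use the model only through its Jacobian and a bound on its initial residual. They therefore apply to $\tilde f$, with $R=1+\|m(\mathbf x)-\mathbf y\|$.

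Corollary 4.4 gives the limit $\theta_\infty$. Let $t\to\infty$ in Theorem 4.3, and apply Proposition 4.1 with $\tilde f(\cdot,\theta_0)=m$. This proves the finite-width bound.

Convergence in probability follows from (F2) and the continuity of matrix inversion at $\Theta+\beta I$, since $\delta_0$ is arbitrary and $\mathcal X$ may be chosen to contain any given $x$. ∎
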